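\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\proc}[1]{\mbox{\normalfont\textsc{#1}}}

\title{Symmetric Submodular Functions:\\
Orderings, Distributions, and Small Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Finding a small set that is weakly attached to its surroundings is a basic
problem about cuts. In its general form, we are given a nonnegative symmetric
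submodular function $f$ on $n$ elements, and we seek a nonempty set of at most
$k$ elements with the least value. Dughmi \cite{D} obtained a
$2$-approximation by rounding the Lov\'asz extension. Goemans and Soto
\cite{GS} then solved the problem exactly with $O(n^3)$ value queries, and this
is still the best bound we know of in the literature (see \cite{FW}). That
bound does not decrease with $k$. In this paper we show that the dependence on
$n$ can be made nearly linear.

\paragraph{Contributions}
We give a randomized polynomial-time algorithm that finds a
$(1+\epsilon)$-approximate solution with
\[ \Ot\bigl(nk^2\log^4(2/\epsilon)\bigr) \]
queries, where $\Ot$ hides powers of $\log n$. In particular, when $f$ has
polynomially bounded integer values, it finds an \emph{exact} optimum with
$\Ot(nk^2)$ queries. For any constant $c>0$, this improves polynomially on
\cite{GS} when $k\le n^{1-c}$, and is subquadratic when $k\le n^{1/2-c}$. For
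polylogarithmic $k$ it is optimal up to logarithmic factors. The result holds
for every downward-closed family of sets of size at most $k$. Unlike the
algorithm of \cite{GS}, ours is randomized, and its exact version is only
weakly polynomial. Section \ref{sec:tools} develops the tools. Section
\ref{sec:main} discusses related work and proves the result, Theorem
\ref{thm:main}.

\section{Preliminaries}

We fix a ground set $X$ with $|X|=n$, a nonnegative symmetric submodular
function $f$ on $X$, and a downward-closed family $\I$ of \emph{feasible} sets.
Feasible sets have size at most $k<n$, and at least one is nonempty. A
\emph{query} evaluates $f$ or tests membership in $\I$. Let $\OPT$ be the least
value of a nonempty feasible set. Throughout, $S$ is a fixed inclusion-minimal
nonempty feasible set of value $\OPT$. Subtracting $f(\emptyset)$, which is the
minimum of $f$, only makes approximation harder, so we assume $f(\emptyset)=0$.

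We allow exact arithmetic and uniform random reals. \emph{With high
probability} (w.h.p.) means with probability at least $1-n^{-c}$, where the
constant $c$ can be made as large as we wish.

\subsection{Submodular Functions and Bases}

Let $h$ be a submodular function on $Q$ that is \emph{normalized}, meaning
$h(\emptyset)=0$. We write $h(A\mid B)=h(A\cup B)-h(B)$, and
$y(A)=\sum_{v\in A}y(v)$ for a vector $y$. A \emph{base} of $h$ is a vector $y$
with $y(Q)=h(Q)$ and $y(A)\le h(A)$ for all $A$. Each ordering $\pi$ of $Q$
defines a base, its \emph{greedy vector}
$y_\pi(v)=h(v\mid\text{predecessors of }v)$. An \emph{explicit base} is the
average of a stored list of greedy vectors, kept together with their orderings.
We say a base \emph{fits} $x\in\mathbb{R}^Q$ if it minimizes the inner product
with $x$ among all bases.

\begin{fact}[\cite{E,F}]\label{fact:greedy}
For a base $y$ the following are equivalent: $y$ fits $x$; $y(A)=h(A)$ for
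every set $A$ of the form $\{v:x(v)\le\theta\}$; $y$ is a convex combination of
greedy vectors of orderings along which $x$ is nondecreasing.
\end{fact}

Let $g$ be normalized, symmetric and submodular on $V$. The following
consequences of the definitions are used freely. We have $g\ge0$ and
$g(A\sm B)\le g(A)+g(B)$. Every base satisfies $|y(A)|\le g(A)$. For disjoint
$A$ and $B$,
\begin{equation}\label{eq:flip}
 g(A\mid B)=-g\bigl(A\mid V\sm(A\cup B)\bigr),
\end{equation}
and hence $|g(A\mid B)|\le g(A)$. Finally, the quantity
$I_g(A;B)=g(A)+g(B)-g(A\cup B)$, defined for disjoint sets, is nondecreasing in
each argument.

We use two known algorithms, on small ground sets only.

\begin{theorem}\label{thm:known}
On a ground set of size $r$, there are deterministic polynomial-time algorithms
that
\begin{enumerate}
\item[(a)] minimize a symmetric submodular function over the nonempty members
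of a downward-closed family not containing the ground set, with $O(r^3)$
queries \cite{GS};
\item[(b)] minimize a submodular function over all subsets, with
$O(r^2\log r)$ queries \cite{EN}.
\end{enumerate}
\end{theorem}

The older bound $O(r^3\log^2r)$ of \cite{LSW} would serve equally well in (b).

\subsection{Minors and Extreme Sets}

\begin{definition}
A \emph{minor} consists of disjoint sets $C,D\sse X$ and a partition $V$ of
$X\sm(C\cup D)$ into \emph{blocks}. Identifying a set $Y$ of blocks with its
union, the \emph{function of the minor} is $g(Y)=f(Y\mid C)+f(Y\mid D)$.
\end{definition}

This function is normalized and submodular, and it is symmetric on $V$ because
$f$ is symmetric on $X$. One evaluation costs $O(1)$ queries. The
\emph{trivial minor} has $C=D=\emptyset$, singleton blocks, and $g=2f$. To
\emph{contract} a set of blocks is to merge them into one. To \emph{delete} a
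pair $(C',D')$ of disjoint sets of blocks is to move $C'$ into $C$ and $D'$
into $D$. The function $g'$ after a deletion satisfies
\begin{equation}\label{eq:delete}
 g'(Y)\le g(Y)\qquad\text{and}\qquad g'(Y)\le g(Y\mid C')+g(Y\mid D').
\end{equation}
The first inequality is submodularity. In the second, the two sides differ by
$f(Y\mid D\cup C')+f(Y\mid C\cup D')$, which is the function of another minor
and so is nonnegative.

By minimality, every nonempty proper subset of $S$ has value greater than
$f(S)$. Such sets are called \emph{extreme} (see \cite{N}). The property passes
to minors.

\begin{lemma}\label{lem:extreme}
Suppose $S$ is a union of blocks of a minor with function $g$, and is
partitioned into nonempty sets of blocks $A$ and $B$. Then
\begin{enumerate}
\item[(a)] $g(A)-g(S)\ge2(f(A)-f(S))>0$;
\item[(b)] $g(B\mid Y)<0$ if $Y\cap S=A$, and $g(B\mid Y)>0$ if
$Y\cap S=\emptyset$;
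\item[(c)] $I_g(A;B)>g(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $g(B\mid A)=f(B\mid A\cup C)+f(B\mid A\cup D)\le2f(B\mid A)<0$. This is
(a), and by submodularity it gives the first half of (b). The second half
follows from the first and \eqref{eq:flip}. For (c), apply (a) to both $A$ and
$B$.
\end{proof}

\section{Orderings and Distributions}\label{sec:tools}

We study two kinds of distributions built from greedy vectors. The first plays
the role of a random edge at a vertex, and tells us what to contract. The
second is a distribution on orderings, and lets us minimize near a given
element without reading the whole ground set.

\subsection{Neighbor Distributions and Random Walks}

\subsubsection{Drawing a Neighbor}

Let $g$ be normalized, symmetric and submodular on $V$, with $|V|\le n$.

\begin{definition}
Suppose $g(v)>0$. List the other elements as $u_1,\dots,u_r$, and put
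$U_i=\{u_1,\dots,u_i\}$. The \emph{neighbor distribution} of $v$ gives $u_i$
probability $\bigl(g(v\mid U_{i-1})-g(v\mid U_i)\bigr)/(2g(v))$.
\end{definition}

The sequence $g(v\mid U_i)$ descends from $g(v)$ to $-g(v)$. So this is a
probability distribution, and binary search draws from it with $O(\log n)$
evaluations. Sampling a difference of greedy vectors in this way is an idea of
Chakrabarty, Lee, Sidford and Wong \cite{CLSW}.

\begin{lemma}\label{lem:neighbor}
A set $Y$ separates $v$ from its random neighbor with probability at most
$g(Y)/g(v)$.
\end{lemma}
\begin{proof}
By symmetry we may assume $v\notin Y$. Let $y$ and $y'$ be the greedy vectors
of $(u_1,\dots,u_r,v)$ and $(v,u_1,\dots,u_r)$. The numerator in the definition
equals $y(u_i)-y'(u_i)$, and $y(Y)-y'(Y)\le2g(Y)$.
\end{proof}

Thus a short walk rarely crosses a cheap cut, and two elements whose walks have
similar distributions lie on the same side. An entropy argument in the style of
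Kaimanovich and Vershik \cite{KV} produces such pairs. \emph{Distance} means
total variation distance. For the rest of the paper, set
\[ \ell=\lceil100\ln n\rceil,\qquad \alpha=200\ell. \]

\begin{lemma}\label{lem:walk}
Let $v_0,\dots,v_\ell$ be a walk from a fixed state of a Markov chain on at
most $n$ states. Let $M_i$ be the distribution reached in $\ell-i$ steps from
$v_i$. With probability at least $1/2$, some pair $M_i,M_{i+1}$ is at distance
at most $1/10$.
\end{lemma}
\begin{proof}
Given $v_0,\dots,v_i$, the mean of $M_{i+1}$ is $M_i$. Hence the expectation of
the relative entropy $\mathrm{KL}(M_{i+1}\|M_i)$ is the expected decrease in
entropy from $M_i$ to $M_{i+1}$. These decreases sum to at most $\ln n$. With
probability at least $1/2$ the relative entropies therefore sum to at most
$2\ln n$, and one of them is at most $1/50$. Pinsker's inequality finishes the
proof.
\end{proof}

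\subsubsection{Clustering}

\begin{lemma}\label{lem:cluster}
Given $\Delta>0$ and $\kappa\ge1$, a procedure $\proc{Cluster}(g,\Delta,\kappa)$
uses $\Ot(n\kappa)$ evaluations to partition $V$ into parts $V_1,\dots,V_r$
such that:
\begin{enumerate}
\item[(a)] $I_g(V_i;V_{i+1}\cup\dots\cup V_r)\le\Delta$ for every $i$;
\item[(b)] $\sum_{i\in G}g(V_i)\le|G|\Delta+g(\bigcup_{i\in G}V_i)$ for every
index set $G$;
\item[(c)] any fixed $Y$ with $|Y|\le\kappa$ and $g(Y)\le\Delta/\alpha$ is
w.h.p.\ a union of parts.
\end{enumerate}
\end{lemma}
\begin{proof}
We keep a collection $H$ of \emph{live} parts, initially the singletons. The
function $g_H(A)=I_g(A;H\sm A)$ is normalized, symmetric and submodular on $H$.
Call a live part $v$ \emph{light} if $g_H(v)\le\Delta$. Consider the chain on
$H$ that stays put at light parts, and otherwise moves to a random neighbor
with respect to $g_H$.

A \emph{trial} from $v_0$ draws a walk $v_0,\dots,v_\ell$. If $v_\ell$ is
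light, the trial outputs it as the next part and removes it from $H$. Otherwise
consecutive states are distinct. The trial then forms an empirical estimate
$\widehat M_i$ of each $M_i$ from $\Theta(\kappa+\log n)$ fresh walks. If some
pair $\widehat M_i,\widehat M_{i+1}$ is at distance at most $1/2$, it merges
one such pair $v_i,v_{i+1}$. If not, the trial \emph{fails}.

While $|H|\ge2$, we pick two live parts and run up to $\Theta(\log n)$ trials
from each, stopping at the first that does not fail. If all fail, we merge the
two parts we picked. The last live part is light, and we output it. Each
decrease in $|H|$ costs $\Ot(\kappa)$ evaluations, and (a) holds by
construction. By (a), the greedy vector of the ordering $V_r,\dots,V_1$ of the
parts has coordinates at least $g(V_i)-\Delta$. This gives (b).

For (c), suppose $Y$ is a union of parts so far. Since
$g_H(Y\cap H)\le I_g(Y;V\sm Y)=2g(Y)$, Lemma \ref{lem:neighbor} shows that an
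$\ell$-step walk changes side with probability at most $2\ell/\alpha=0.01$. By
Hoeffding's inequality, w.h.p.\ $|\widehat M_i(A)-M_i(A)|\le0.01$ for all of
the at most $2^\kappa$ sets $A$ of live parts inside $Y$. Then $\widehat M_i$
has weight at least $0.98$ on the side of $v_i$, so a trial never merges parts
from opposite sides. Moreover, if $v_i$ is inside $Y$, then $\widehat M_i$ is
within distance $0.03$ of $M_i$. By Lemma \ref{lem:walk}, a trial started
inside $Y$ thus fails with probability at most $0.6$. So w.h.p.\ all trials
fail only when both picked parts are outside $Y$, and that merge also respects
$Y$.
\end{proof}

\subsection{Minimum-Norm Bases and Distributions on Orderings}

In this subsection $h$ is normalized and submodular on $Q$, but need not be
symmetric. Each element has a \emph{mass} $m(v)$, and we assume
\begin{equation}\label{eq:mass}
 m(v)\ge1,\qquad m(Q)\le2n,\qquad |h(v\mid A)|\le m(v)\quad\text{for all }v,A.
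\end{equation}
Products, quotients and inequalities of vectors are coordinatewise, and
$\sgn(0)=1$.

\subsubsection{Approximating Every Coordinate}

For $w\in\mathbb{R}^Q$, let $y^w$ be the base minimizing
$\sum_v(y(v)-w(v))^2/m(v)$, and put $u^w=(y^w-w)/m$. This is Fujishige's
minimum-norm base \cite{F}. By first-order optimality, a base $y$ equals $y^w$
exactly when it fits $(y-w)/m$. We control it with the following inequality, a
discrete form of complete accretivity \cite{BC}.

\begin{lemma}\label{lem:compare}
If $y$ fits $x$, $y'$ fits $x'$, and $\psi$ is nondecreasing, then
\[ \sum_v\bigl(y(v)-y'(v)\bigr)\,\psi\bigl(x(v)-x'(v)\bigr)\le0. \]
\end{lemma}
\begin{proof}
By Fact \ref{fact:greedy} we may take $y=y_\pi$ and $y'=y_{\pi'}$, where $\pi$
sorts $x$ and $\pi'$ sorts $x'$. Since $y(Q)=y'(Q)$, it suffices to show
$y(A)\le y'(A)$ for each $A=\{v:x(v)-x'(v)>\theta\}$. If $u\notin A$ precedes
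$v\in A$ in $\pi'$, then $x(v)-x(u)>x'(v)-x'(u)\ge0$, so $u$ also precedes $v$
in $\pi$. Now turn $\pi'$ into $\pi$ by swapping adjacent inverted pairs. A
swap inside $A$ or inside $Q\sm A$ preserves the greedy sum over $A$. Any other
swap moves an element of $A$ later, which cannot increase that sum.
\end{proof}

Applying the Lemma to $y^w$ and $y^{w'}$ with $\psi=\sgn$ gives
\begin{equation}\label{eq:l1}
 \sum_vm(v)\,|u^w(v)-u^{w'}(v)|\le\|w-w'\|_1 .
\end{equation}

The next proof uses the Frank--Wolfe iteration, whose Euclidean convergence on
base polytopes is discussed in \cite{HQC}. We need a bound in every coordinate.

\begin{lemma}\label{lem:approx}
Given $w$ and $\gamma\in(0,1]$, we can find an explicit base $y$ with
$|y-y^w|\le\gamma m$ using $\Ot(n/\gamma^2)$ evaluations.
\end{lemma}
\begin{proof}
Let $T=\lceil16\gamma^{-2}\ln(4n)\rceil$ and $z_0=0$. For $0\le j<T$, take a
greedy vector $y_j$ that fits $z_j$, and set $z_{j+1}=z_j+(y_j-w)/m$. Return
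the average $y$ of the $y_j$.

Put $e_j=z_j-ju^w$ and $\beta=\gamma/8$, and consider
$\Gamma_j=\sum_vm(v)\cosh(\beta e_j(v))$. The increment
$e_{j+1}-e_j=(y_j-y^w)/m$ has coordinates in $[-2,2]$. Using
$\exp(t)\le1+t+t^2$ for $|t|\le1$, we get
\[ \Gamma_{j+1}\le(1+4\beta^2)\Gamma_j
   +\beta\sum_v\bigl(y_j(v)-y^w(v)\bigr)\sinh(\beta e_j(v)). \]
Since $y^w$ fits $ju^w$, the last sum is nonpositive by Lemma
\ref{lem:compare}. Hence $\Gamma_T\le2n\exp(4\beta^2T)$, and
\[ |y-y^w|/m=|e_T|/T\le\frac{\ln(4n)}{\beta T}+4\beta\le\gamma.\qedhere \]
\end{proof}

\subsubsection{From an Approximate Base to an Exact Minimizer}

The signs of $u^w$ determine a minimizer of $h-w$, but Lemma \ref{lem:approx}
does not reveal the signs of coordinates near zero. We have some freedom in
choosing $w$, and we use it to move every coordinate away from zero.

\begin{lemma}\label{lem:split}
Suppose $h\ge0$ and $\mu\in(0,1]$. With $\Ot(n/\mu^2)$ evaluations we can find:
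\begin{enumerate}
\item[(a)] a vector $w$ with $\mu m\le w\le3\mu m$, and a set $L\sse Q$
minimizing $h(L)-w(L)$;
\item[(b)] an explicit base of $h$ that is at least $\mu m$ on $Q\sm L$;
\item[(c)] an explicit base $y$ of the restriction of $h$ to $L$, with
$-\mu m\le y\le4\mu m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=\lceil\log_2(4n)\rceil$ and $\gamma=\mu/(115q)$. Write $\widehat u^w$
for the estimate of $u^w$ within $\gamma$ given by Lemma \ref{lem:approx}. Let
$b(w)$ be the mass of $\{v:|u^w(v)|\le\gamma\}$. Starting from $w=2\mu m$, we
perform the following step $q$ times.

Set $w'=w-80\gamma m\sgn(\widehat u^w)$. For the analysis only, set
$w''=w-80\gamma m\sgn(u^w)$. These differ only where $|u^w|\le\gamma$, so
$\|w'-w''\|_1\le160\gamma b(w)$. The vector
$(y^w-w'')/m=u^w+80\gamma\sgn(u^w)$ has the same sublevel sets as $u^w$.
Therefore $y^{w''}=y^w$ and $|u^{w''}|\ge80\gamma$. By \eqref{eq:l1}, the set
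$\{|u^{w'}|\le40\gamma\}$ has mass at most $4b(w)$. It contains the eight
disjoint sets
\[ \{|\widehat u^{w'}-\theta|\le2\gamma\},\qquad
   \theta=0,5\gamma,\dots,35\gamma. \]
Choose the $\theta$ whose set has the least mass, and replace $w$ by
$w'+\theta m$. Since $u^{w'+\theta m}=u^{w'}-\theta$, the new value of $b$ is
at most half the old one.

Each step moves $w$ by at most $115\gamma m$, so $w$ stays in the stated range.
At the end $b(w)<1$, and therefore $|u^w|>\gamma$ everywhere. Put
$L=\{\widehat u^w<0\}=\{u^w<0\}$. By Fact \ref{fact:greedy}, every $Y$
satisfies
\[ h(L)-w(L)=(y^w-w)(L)\le(y^w-w)(Y)\le h(Y)-w(Y). \]
This proves (a). The explicit base defining $\widehat u^w$ exceeds $w$ outside
$L$, which proves (b).

For (c), let $y^*$ be the minimum-norm base of the restriction to $L$, with
zero offset. If $A=\{y^*<0\}$ were nonempty, then $h(A)=y^*(A)<0$. If
$A=\{y^*>3\mu m\}$ were nonempty, then $h(L)-h(L\sm A)=y^*(A)>w(A)$, contrary
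to (a). So $0\le y^*\le3\mu m$, and we apply Lemma \ref{lem:approx} with
accuracy $\mu$.
\end{proof}

\subsubsection{Minimizing Near One Element}

Once an explicit base is available, we can minimize around any element at a
cost only polylogarithmic in $n$. As in \cite{LSW,GJS}, we move elements to the
front of the stored orderings and observe which coordinates decrease.

\begin{lemma}\label{lem:local}
Given an explicit base $y$ of $h$, an element $t\in Q$ and $\mu\in(0,1]$, we
can use $\Ot(\mu^{-3})$ evaluations to find a set of size $\Ot(1/\mu)$ that
w.h.p.\ minimizes
\[ F(Y)=h(Y)-y(Y)+\mu m(Y)-\one[t\in Y]\qquad(Y\sse Q). \]
\end{lemma}
\begin{proof}
Let $a=32/\mu$. We maintain a vector $z$, initially zero, and the set
$Z=\{v:z(v)>a\}$. We take $T=\Theta(\mu^{-2}\log n)$ steps, and then minimize
$F$ over subsets of $Z$ by Theorem \ref{thm:known}(b).

In each step, draw an ordering $\pi$ from the list defining $y$. Move $Z$ to
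the front, sorted by decreasing $z$, and let $b$ be the resulting greedy
vector. The difference $d=y_\pi-b$ has sum zero, satisfies $|d|\le2m$, and is
nonnegative outside $Z$. We form an estimate $\widehat d$, equal to $d$ on $Z$.
Outside $Z$, lay out intervals of lengths $d(v)$ in the order $\pi$. Their
total length is $\rho=-d(Z)\le2m(Z)$. If $\rho>0$, place $\lceil\rho\rceil$
points with spacing $\rho/\lceil\rho\rceil$ and a uniformly random offset. Let
$\widehat d(v)$ be the spacing times the number of points in the interval of
$v$, or zero if $\rho=0$. Then $\widehat d$ is unbiased, has sum zero, and
satisfies $0\le\widehat d\le d+1$ outside $Z$. We update
\[ z(v)\leftarrow z(v)+\bigl(\widehat d(v)+\one[v=t]\bigr)/m(v). \]

We first bound the cost. A coordinate of $z$ changes by at most $4$ in a step,
and can decrease only while it exceeds $a$. Hence $z\ge0$. Also
$\sum_vm(v)z(v)\le T$, so $m(Z)\le T/a=\Ot(1/\mu)$. For a prefix $A$ of $\pi$
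we have $d(A\sm Z)=y_\pi(A\sm Z)-h(A\sm Z\mid Z)$, so each point is located by
binary search. A step thus uses $\Ot(1/\mu)$ evaluations.

Now fix a minimizer $Y^*$ of $F$. We show that w.h.p.\ $Y^*\sse Z$ at the end.
Let $B=\{v\in Y^*:z(v)\le\theta\}$, where $\theta\ge a$. All of $Y^*\sm B$
precedes $B$ in the modified ordering, so $b(B)\le h(B\mid Y^*\sm B)$.
Together with $F(Y^*)\le F(Y^*\sm B)$, this gives
\[ \Ex[\widehat d(B)]+\one[t\in B]
   \ge y(B)-h(B\mid Y^*\sm B)+\one[t\in B]\ge\mu m(B), \]
where expectations are conditional on $z$. Let
$\omega(x)=\min\{1,\exp(1-x/a)\}$. On $Y^*$, the vector $\omega(z)$ is a
nonnegative combination of indicators of such sets $B$. Hence
\begin{equation}\label{eq:drift}
 \sum_{v\in Y^*}\omega(z(v))\bigl(\Ex[\widehat d(v)]+\one[v=t]\bigr)
 \ge\mu\sum_{v\in Y^*}m(v)\,\omega(z(v)).
\end{equation}
Define $\Psi(x)=2-x/a$ for $x\le a$, and $\Psi(x)=\exp(1-x/a)$ for $x\ge a$.
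Then $\Psi'=-\omega/a$, and $\Psi\le2\omega$ on $[0,\infty)$. Almost everywhere
$\Psi''\le\omega/a^2$, and $\omega$ varies by a factor less than $2$ on
intervals of length $4$. So for $|\xi|\le4$,
\[ \Psi(x+\xi)\le\Psi(x)-\xi\,\omega(x)/a+16\,\omega(x)/a^2. \]
Let $\Gamma=\sum_{v\in Y^*}m(v)\Psi(z(v))$. By \eqref{eq:drift} and
$16/a=\mu/2$, a step decreases $\Gamma$ in expectation by at least
\[ \frac{\mu}{2a}\sum_{v\in Y^*}m(v)\,\omega(z(v))\ge\frac{\mu^2}{128}\,\Gamma. \]
Thus $\Ex[\Gamma]\le4n\exp(-\mu^2T/128)$ at the end. If $Y^*\not\sse Z$ then
$\Gamma\ge1$, so Markov's inequality completes the proof.
\end{proof}

\section{Algorithmic Consequences}

The algorithms below \emph{record} nonempty feasible sets as they run, and
return the best set recorded.

\subsection{A Logarithmic Approximation}

We first need the scale of the optimum. We contract pairs that the optimum does
not separate, following the outline of Matula's algorithm for graphs \cite{M}.

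\begin{lemma}\label{lem:rough}
With $\Ot(n)$ queries, we can find a nonempty feasible set whose value is
w.h.p.\ at most $\alpha\,\OPT$.
\end{lemma}
\begin{proof}
Maintain a partition of $X$, initially into singletons. All infeasible parts
are immediately merged into one part, the \emph{root}. When a feasible part is
created, record it, and stop if its value is zero. Otherwise draw
$\Theta(\alpha\log n)$ neighbors of it, with respect to $f$ on the current
partition. These samples define a chain on the parts. The root is absorbing,
and a feasible part moves to the part now containing a random one of its
samples. This is never the part itself.

With no further queries we compute, from each part, the distributions reached
in $0,1,\dots,\ell$ steps. We then merge two distinct parts having such
distributions at distance at most $3/4$, and repeat. A suitable pair exists
whenever there is a feasible part $v$. If the $\ell$-step walk from $v$ is
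absorbed with probability at least $1/4$, take $v$ and the root. Otherwise
Lemma \ref{lem:walk} supplies two consecutive states of an unabsorbed walk. At
most $2n$ parts are ever created, which gives the query bound.

Suppose that $S$ is a union of parts and that all values recorded so far exceed
$\alpha\,\OPT$. Infeasible parts lie outside $S$. By Lemma \ref{lem:neighbor}
and a Chernoff bound, w.h.p.\ at most a $2/\alpha$ fraction of the samples of
each part cross $S$. Distributions started on opposite sides are then at
distance at least $0.98$, so the next merge respects $S$. While $S$ is a union
of parts, a feasible part exists. Hence w.h.p.\ the process cannot end before
it records a value of at most $\alpha\,\OPT$.
\end{proof}

\subsection{New Result: Minimizing Subject to a Cardinality Constraint with
$\Ot(nk^2)$ Queries}\label{sec:main}

The closest earlier results are those of Dughmi \cite{D} and of Goemans and
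Soto \cite{GS}. The problem can also be solved by computing all extreme sets,
which Nagamochi \cite{N} does with $O(n^3)$ queries. Fox and Woodruff \cite{FW}
recently obtained the cubic bound using only comparisons. Symmetry is
essential: without it, polynomially many queries cannot give a ratio of
$o(\sqrt{n/\log n})$ \cite{SF}.

Two neighboring problems have faster algorithms. With no size constraint,
Chekuri and Quanrud \cite{CQ} and Mukhopadhyay and Nanongkai \cite{MN} use the
isolating cuts of Li and Panigrahi \cite{LP} to reach $\Ot(n^2)$ queries for
polynomially bounded integer values. We borrow their idea of sampling terminals
so as to hit the optimum. Graur, Jiang and Sidford \cite{GJS} minimize a
general submodular function with $\Ot(n\cdot\mathrm{poly}(k))$ queries, under
the promise that an \emph{unconstrained} minimizer has at most $k$ elements.
That is a different task. In our problem both the empty set and sets larger
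than $k$ may have value below $\OPT$.

\subsubsection{The Algorithm}

By trying the powers of two up to $2k$ in place of $k$, we may assume
$k/2<|S|\le k$. Given $\epsilon\in(0,1]$, set
\[ P=\lceil\log_2(2\alpha^2/\epsilon)\rceil,\quad
   \sigma=\frac1{2\alpha},\quad \delta=\frac{\sigma}{1000\alpha},\quad
   J=\lceil c_0\delta^{-1}\ln n\rceil,\quad p=\frac1{200kPJ}, \]
where $c_0$ is a large constant. We assume $P\le n$, since otherwise Theorem
\ref{thm:known}(a) already meets our bound. The algorithm maintains a minor
with blocks $V$ and function $g$. It uses three subroutines.

\begin{itemize}
\item $\proc{Solve}(Y)$ records the best nonempty feasible union of blocks of
$Y$ under $f$, if there is one. It applies Theorem \ref{thm:known}(a) with the
rest of $X$ merged into one forbidden element, and uses $O(|Y|^3)$ queries,
where $|Y|$ counts blocks.

\item $\proc{Sift}(Q,\mu)$ applies Lemma \ref{lem:split} to the restriction $h$
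of $g$ to $Q$, obtaining $L$. It then draws $\Theta((n/k)\log n)$ uniform
elements of $X$. For each one lying in a block $t\in Q\sm L$, it applies Lemma
\ref{lem:local} to $t$, $\mu$ and the base from Lemma \ref{lem:split}(b), and
calls \proc{Solve} on the result. It returns $L$. Comparing $L$ with the empty
set gives
\begin{equation}\label{eq:sift}
 g(L)\le3\mu\,m(L).
\end{equation}

\item Suppose a call of \proc{Sift} with $\mu=p$ has returned $L_2$. Let
$K=V\sm L_2$, let $y$ be the base from Lemma \ref{lem:split}(c), and put
\[ r(Y)=g(Y\mid K)+y(Y)+p\,m(Y)\qquad(Y\sse L_2). \]
The \emph{patch} $B_v$ of $v\in L_2$ is a minimizer of $r(Y)-\one[v\in Y]$. For
$v\in K$ we put $B_v=\emptyset$. By \eqref{eq:flip}, reversing the stored
orderings exhibits $-y$ as an explicit base of $g(\cdot\mid K)$. So Lemma
\ref{lem:local} computes patches. This base and the bounds on $y$ also give
\begin{equation}\label{eq:r}
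 \max\{p\,m(Y),\,g(Y\mid K)\}\le r(Y)\le g(Y\mid K)+5p\,m(Y).
\end{equation}
\end{itemize}

Algorithm \ref{alg} runs in phases. Each phase either finds $S$ or halves an
upper bound $\lambda$ on $g(S)$. Within a phase, $W$ is the set of blocks in
which we are still searching. A round shrinks $W$ in one of two ways. Either
sifting removes many blocks, or deleting a few random patches leaves most of
$W$ in small sets of low value, which \proc{Cluster} then detects.

\begin{algorithm}[ht]
\caption{Minimizing a symmetric submodular function over small feasible sets.}
\label{alg}
\begin{algorithmic}[1]
\STATE Record the set from Lemma \ref{lem:rough}, and let $\Lambda$ be its
value. Stop if $\Lambda=0$.
\STATE Start with the trivial minor.
\FOR{phases $\phi=0,\dots,P$}
\STATE Set $\lambda=2^{1-\phi}\Lambda$. Contract each part of
$\proc{Cluster}(g,\alpha\lambda,k)$.
\STATE Record every feasible block. Stop if $\phi=P$.
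\STATE For the rest of this phase, measure $g$ in units of $\alpha\lambda$. Fix
$m(v)=1+g(v)$, and set $W=V$.
\FOR{$J$ rounds}
\STATE Set $W\leftarrow\proc{Sift}(W,\delta p)$ and $N=m(W)$.
\STATE If $\delta pN<1$, call $\proc{Solve}(W)$, set $W=\emptyset$, and end the
phase.
\STATE Let $\nu$ be the distribution $m/N$ on $W$, and $s=\lceil pN\rceil$. Let
$R$ consist of $s$ draws from $\nu$.
\STATE Set $L_1=\proc{Sift}(W\sm R,\delta p)$ and $L_2=\proc{Sift}(V\sm R,p)$.
\STATE Choose $i,j$ uniformly from $\{0,\dots,s-1\}$. Let $C'$ be the union of
the patches of $i$ draws from $\nu$, and $D'$ the union of the patches of $j$
further draws.
\STATE Call \proc{Solve} on each of these patches. Then delete
$(C'\sm D',D')$.
\STATE Run $\proc{Cluster}(g,\sigma,1/p)$, without contracting. Call
\proc{Solve} on each \emph{small} part, meaning one with at most $1/p$ blocks.
\STATE Let $W$ consist of the blocks of $L_1$ that are neither deleted nor in a
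small part.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

All random choices are independent. The masses satisfy \eqref{eq:mass}
throughout a phase: Lemma \ref{lem:cluster}(b) gives $m(V)\le2n$, and deletions
do not increase $g$.

We begin with the cost. In one round, the applications of Lemma
\ref{lem:split} use $\Ot(n/p^2)$ queries, and the rest of \proc{Sift} uses
$\Ot((n/k)/p^3)$. There are $O(pn)$ patches, each costing $\Ot(1/p^3)$ to
compute and solve. Clustering costs $\Ot(n/p)$, the disjoint small parts cost
$O(n/p^2)$ in total, and $\proc{Solve}(W)$ costs $\Ot(1/p^3)$. Since
$1/p=\Ot(kP)$ and there are $\Ot(P)$ rounds, the algorithm makes $\Ot(nk^2P^4)$
queries. All other work takes polynomial time.

\subsubsection{Preserving the Optimum}

Lemma \ref{lem:local} is invoked polynomially many times. We analyze the
process in which any wrong answer from it is replaced by a correct one; w.h.p.\
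this process coincides with the real one. We say $S$ is \emph{found} when
\proc{Solve} is called on a set of blocks, some of which have union $S$. An
optimal solution is then recorded.

\begin{lemma}\label{lem:sift}
Suppose $S$ is a union of blocks of $Q$, and $g(S)<1$. Then w.h.p.\
$\proc{Sift}(Q,\mu)$ either finds $S$ or returns a superset of $S$.
\end{lemma}
\begin{proof}
If $L$ contained part of $S$ but not all, adding the remainder would decrease
$g(L)-w(L)$, by Lemma \ref{lem:extreme}(b). So we may assume $S\sse Q\sm L$.
Then the base $y$ from Lemma \ref{lem:split}(b) is at least $\mu m$ on $S$.
Since $S$ has more than $k/2$ elements of $X$, w.h.p.\ some sampled block $t$
lies in $S$. The corresponding function $F$ has $F(S)\le g(S)-1<0$, and is
nonnegative on sets avoiding $t$. Hence every minimizer $Y$ contains $t$. If
$B=S\sm Y$ were nonempty, we would have $F(Y\cup B)-F(Y)\le g(B\mid Y)<0$.
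Therefore $S\sse Y$.
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose a phase $\phi<P$ begins with $S$ a union of blocks and
$g(S)\le\lambda$. With probability at least $1-1/(10P)$, either $S$ is found,
or the following holds at the end of the phase: $S$ is a union of blocks, and
either $g(S)\le\lambda/2$ or $S\sse W$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cluster}(c), w.h.p.\ the contraction leaves $S$ a union of
blocks. In the units of the phase, $\lambda$ equals $2\sigma<1$, and Lemma
\ref{lem:cluster}(b) gives $m(S)\le2k+g(S)\le3k$. A round makes at most
$3s\le6pN$ draws from $\nu$, each lying in $S$ with probability at most $3k/N$.
So some draw of the phase lies in $S$ with probability at most $18pkJ=0.09/P$.
Assume that none does, that the conclusion of Lemma \ref{lem:sift} always
holds, and that $S$ is not found.

We first show that no part of $S$ is deleted. Since $S\sse V\sm R$, we have
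$S\sse L_2$. Let $v\notin S$ be a draw, and put $A=B_v\cap S$. As $S$ is not
found, $A\ne S$. If $A\ne\emptyset$, then Lemma \ref{lem:extreme}(b) and
$y+pm\ge0$ give
\[ r(B_v)-r(B_v\sm A)\ge g\bigl(A\mid K\cup(B_v\sm A)\bigr)>0. \]
This contradicts the definition of $B_v$. Thus all these patches avoid $S$.

The value $g(S)$ never increases. While it exceeds $\sigma$, we claim
$S\sse W$. The calls of \proc{Sift} preserve this, and give $S\sse L_1$. In the
partition from $\proc{Cluster}(g,\sigma,1/p)$, consider the first part that
meets $S$. If it did not contain $S$, Lemmas \ref{lem:extreme}(c) and
\ref{lem:cluster}(a) and the monotonicity of $I_g$ would give $g(S)<\sigma$. So
it contains $S$, and it is not small, since $S$ is not found. Hence $S$ stays
in $W$.
\end{proof}

\subsubsection{Making Progress}

It remains to show that $W$ becomes empty.

\begin{lemma}\label{lem:progress}
Condition on any history up to the sampling of $R$ in a round. With probability
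at least $1/2$, the round ends with $m(W)\le(1-\delta)N$.
\end{lemma}
\begin{proof}
Let $g$ and $W$ refer to the moment at which $R$ is drawn, and let $g'$ and
$W'$ refer to the end of the round. Say the round \emph{stalls} if
$m(L_1)>(1-\delta)N$. This event is determined by $R$. If it does not occur,
the conclusion holds. For the analysis, let $v$ be one more independent draw
from $\nu$, with its own patch $B_v$. We will prove
\begin{equation}\label{eq:goal}
 \Pr[\text{stall and }v\in W']\le1/4.
\end{equation}
By Markov's inequality, the probability of stalling with $m(W')>N/2$ is then at
most $1/2$, which proves the Lemma.

\emph{Step 1: the sample lies in a cheap set.} Suppose the round stalls. The
set $U=W\sm L_1$ contains $R$ and has mass less than $\delta N$. By
\eqref{eq:sift}, $g(U)\le g(W)+g(L_1)\le6\delta pN$. Now compare $L_2$ with
$V\sm U$ in Lemma \ref{lem:split}(a). By symmetry,
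\[ g(K)+w(K\sm R)\le g(U)+w(U\sm R)\le9\delta pN. \]
Since $w\ge pm$ and $m(R)\le\delta N$, it follows that
\begin{equation}\label{eq:K}
 g(K)\le9\delta s,\qquad m(K)\le10\delta N.
\end{equation}

\emph{Step 2: a typical patch is cheap.} Define
\[ \psi(A)=g(A)+5p\,m(A),\qquad \Phi(A)=\min_{A\sse A'\sse V}\psi(A'),\qquad
   a_v=\min\{1,\Phi(v\mid R)\}. \]
The function $\Phi$ is normalized, monotone and submodular. So is its
truncation $\bar\Phi=\min\{\Phi,\tau+1\}$, where $\tau=11\delta pN$. The
expected increments of $\bar\Phi$ along independent draws are nonincreasing.
Using $\delta pN\ge1$, we get
$\Ex[\bar\Phi(v\mid R)]\le(\tau+1)/s\le12\delta$. On a stall,
$\Phi(R)\le\psi(U)\le\tau$, and so $a_v\le\bar\Phi(v\mid R)$. Therefore
\begin{equation}\label{eq:a}
 \Ex\bigl[a_v\,\one[\text{stall}]\bigr]\le12\delta.
\end{equation}
Suppose $v\in L_2$, and let $A$ attain $\Phi(R\cup\{v\})$. By \eqref{eq:r},
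submodularity, and $R\sse A\cap K$,
\[ r(A\sm K)\le\psi(A\cup K)-\psi(K)\le\psi(A)-\psi(A\cap K)\le\Phi(v\mid R). \]
Comparing $B_v$ with both $A\sm K$ and $\emptyset$ gives
$r(B_v)-\one[v\in B_v]\le a_v-1$. Hence $v\in B_v$ whenever $v\in L_2$ and
$a_v<1$. Also $r(B_v)\le a_v$, and so $|B_v|\le1/p$ by \eqref{eq:r}. These last
two bounds hold trivially for $v\in K$.

\emph{Step 3: the deletion detaches a typical patch.} Fix a stalling $R$, and
let $\bar a$ be the mean of $a_v$ given $R$. Let $B$ be a union of at most $s$
random patches. The function $r$ is nonnegative and submodular, hence
subadditive. Moreover $g(B)\le g(B\cup K)+g(K)\le r(B)+2g(K)$. By \eqref{eq:K},
\[ \Ex[g(B)]\le s(\bar a+18\delta). \]
Take two independent sequences of random patches. Let $C_i$ and $D_j$ be the
unions of their first $i$ and $j$ terms. For fixed $i$ and $j$, the patch $B_v$
is distributed as the next term of the first sequence, so
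\[ \Ex\bigl[g\bigl(B_v\sm(C_i\cup D_j)\mid C_i\sm D_j\bigr)\bigr]
   =\Ex[g(C_{i+1}\sm D_j)]-\Ex[g(C_i\sm D_j)]. \]
The sum over $0\le i<s$ is $\Ex[g(C_s\sm D_j)]$, which is at most
$\Ex[g(C_s)+g(D_j)]\le2s(\bar a+18\delta)$. Put $Y=B_v\sm(C'\cup D')$. Since
the algorithm chooses $i$ and $j$ uniformly,
$\Ex[g(Y\mid C'\sm D')]\le2(\bar a+18\delta)$. The same bound holds with $C'$
and $D'$ exchanged. By \eqref{eq:delete} and submodularity,
\[ g'(Y)\le g(Y\mid C'\sm D')+g(Y\mid D'\sm C'). \]
Averaging over $R$ and using \eqref{eq:a}, we obtain
\begin{equation}\label{eq:Y}
 \Ex\bigl[g'(Y)\,\one[\text{stall}]\bigr]\le4(12\delta+18\delta)=120\delta.
\end{equation}

\emph{Step 4: a typical block leaves $W$.} Suppose $v\notin K$, $a_v<1$ and
$g'(Y)\le\sigma/\alpha$. Then $v$ is either deleted or in $Y$. As $|Y|\le1/p$,
Lemma \ref{lem:cluster}(c) shows that w.h.p.\ $Y$ is a union of parts, all of
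them small. In either case $v\notin W'$. By \eqref{eq:K}, \eqref{eq:a},
\eqref{eq:Y} and the nonnegativity of $g'$,
\[ \Pr[\text{stall and }v\in W']
   \le10\delta+12\delta+120\delta\alpha/\sigma+0.01<1/4. \]
This is \eqref{eq:goal}.
\end{proof}

Each phase starts with $m(W)\le2n$. By Lemma \ref{lem:progress} and a Chernoff
bound, w.h.p.\ it ends with $m(W)<1$, that is, with $W=\emptyset$. Lemma
\ref{lem:safe} then says that either $S$ has been found or the hypothesis of
that Lemma holds for the next phase. The hypothesis holds initially, since
$g(S)=2\,\OPT\le2\Lambda$.

So with probability at least $4/5$, we have $\Lambda\le\alpha\,\OPT$, and
either $S$ is found or it is a union of blocks after the last contraction, with
\[ g(S)\le\lambda=2^{1-P}\Lambda\le\epsilon\,\OPT/\alpha. \]
In the latter case Lemma \ref{lem:cluster}(b) gives a block $v$ of $S$ with
$g(v)\le2\alpha\lambda$. This block is feasible, so it is recorded. Either it
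equals $S$, or Lemma \ref{lem:extreme}(a) gives
\[ f(v)\le f(S)+g(v)/2\le(1+\epsilon)\,\OPT. \]
Repeating the algorithm $O(\log n)$ times makes the success probability high.
If $f$ takes values in $\{0,\dots,M\}$, the choice $\epsilon=1/(M+1)$ makes the
additive error less than one. We have proved the following.

\begin{theorem}\label{thm:main}
Let $f$ be a nonnegative symmetric submodular function on $n$ elements, and let
$1\le k<n$. Let $\I$ be the family of sets of size at most $k$, or any
downward-closed subfamily containing a nonempty set. For every
$\epsilon\in(0,1]$, a randomized polynomial-time algorithm making
$\Ot(nk^2\log^4(2/\epsilon))$ queries finds, with high probability, a nonempty
member of $\I$ of value at most $(1+\epsilon)\,\OPT$. If $f$ takes values in
$\{0,\dots,M\}$, an exact optimum is found with high probability using
$\Ot(nk^2\log^4(M+2))$ queries.
\end{theorem}

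The linear dependence on $n$ is necessary. Choose $v^*\in X$ uniformly, and let
$f$ be the cut function of the single hyperedge $X\sm\{v^*\}$. For $k\le n-2$,
the only nonempty set of size at most $k$ and value zero is $\{v^*\}$. An
answer depends on $v^*$ only when the query is a singleton or the complement of
one, and such a query tests a single candidate. So any finite approximation
ratio requires $\Omega(n)$ queries, even with randomization.

\paragraph{Conclusion}
We used distributions on neighbors and on orderings to reduce
cardinality-constrained symmetric minimization to subproblems on about $k$
elements each. Up to logarithmic factors, this replaces the query bound $n^3$
by $nk^2$. We leave open whether the factor $k^2$ can be reduced, and whether
the dependence on $\log M$ can be removed from the exact algorithm.

\end{document}
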